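\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Tableau}[Theorem]{Table}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Examples}[Theorem]{Examples}

\newcommand{\NN}{\mathbb N}\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}\newcommand{\FF}{\mathbb F}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathcal R}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
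\DeclareMathOperator{\Inc}{Inc}

\begin{document}

\begin{center}\Large\bf
On the $\boldsymbol\sigma$-fields in the stable\\
martingale central limit theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\bigskip

\centerline{\it Abstract}\bigskip

We ask which $\sigma$-fields $\HH$ can be used in the stable central limit theorem for
martingale difference arrays that satisfy the conditions of Lindeberg and Raikov with an
$\HH$-measurable limiting matrix. It is sufficient that the conditional probabilities of the
events in $\HH$ move asymptotically by jumps only. If the rows may be prolonged by independent
random signs, this is also necessary. For arbitrary $\HH$ we give a sharp bound on the relative
entropy of every stable limit point. We also identify, by two forbidden suborders, the countable
partially ordered time sets in which the theorem holds for all filtrations, all $\HH$ and all
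adaptively chosen increasing paths.

\section{\large Introduction}

The stable central limit theorem for martingale difference arrays needs a hypothesis on the
$\sigma$-fields as well as hypotheses on the random vectors. The increments of a Brownian motion
$B$ over the grid $\{k/n:0\le k\le n\}$ satisfy all the usual Lindeberg and variance conditions,
yet their sum is $B_1$ for every $n$ and does not converge mixing. Hall and Heyde
\cite[Theorem~3.2]{HallHeyde} exclude this by the nesting condition $\F_{nk}\subset\F_{n+1,k}$.
H\"ausler and Luschgy admit arbitrary rows and prove the theorem for the $\sigma$-field
\begin{equation}\label{eq:G}
\G=\sigma\Big(\bigcup_{n\ge1}\G_n\Big),\qquad \G_n=\bigcap_{m\ge n}\F_{mk_n},
\end{equation}
in \cite[Chapter~6]{HLbook} for real arrays and in \cite{HL} for $d$-dimensional ones. This paper
asks which $\sigma$-fields $\HH$ can take the place of $\G$.
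\smallskip

The answer depends on how the rows disclose information about $\HH$. Information that arrives in
jumps is harmless, however late it comes. Information that arrives in many small steps bounds the
deviation from the mixed normal limit (Theorem~\ref{thm:entropy}). If there is any information of
the second kind, the theorem fails for some array, provided the rows may be prolonged by
independent signs (Theorem~\ref{thm:char}). Without prolongation we obtain an exact criterion for
non-random limiting matrices (Theorem~\ref{thm:room}).
\smallskip

The closest earlier results that go beyond nesting impose conditions linking the particular array
to the $\sigma$-fields. Feigin \cite{Feigin} and Jacod and Shiryaev \cite[Section~VIII.5]{JS} need
nesting only at times before the martingales have moved appreciably. Jacod \cite{Jacod} treats
discretizations of a fixed filtration by controlling the covariations of the array with the
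martingales of that filtration; see Brutsche \cite{Brutsche} for discontinuous limits and Wang
\cite{Wang} for related results on convergence in distribution. Our jump condition rests on the
same classical idea of orthogonality, and for discretizations of a filtration without non-constant
continuous martingales its sufficiency is close to Jacod's theorem. The entropy bound is modelled
on the relation between entropy and the energy of a drift (F\"ollmer \cite{Follmer}) and on its use
in enlargements of filtrations \cite{Yor,ADI}. The proofs use two standard devices, Lindeberg's
Gaussian smoothing and the completion of a variance by independent signs; see \cite{Bolthausen}.
We know of no earlier form of the entropy bound for stable limits, of the necessity results, or of
the classification of time sets.
\smallskip

We use the following notation. On a probability space $(\Omega,\F,P)$ let
$\FF=(\F_{nk})_{0\le k\le k_n,\,n\in\NN}$ be an array of sub-$\sigma$-fields whose rows are
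filtrations, with $k_n\ge n$ nondecreasing. An $\RR^d$-valued martingale difference array $(X_{nk})$
with respect to $\FF$ is an \emph{LR-array with limit $A$} if, in probability as $n\to\infty$,
\begin{align}
&\sum_{k=1}^{k_n}E\big(\|X_{nk}\|1_{\{\|X_{nk}\|\ge\eps\}}\,|\,\F_{n,k-1}\big)\to0
\quad\text{for every }\eps>0,\tag{L}\label{L}\\
&\sum_{k=1}^{k_n}X_{nk}X_{nk}^\top\to A,\tag{R}\label{R}
\end{align}
where $A$ is a random positive semi-definite matrix. These are the Lindeberg and Raikov conditions
of \cite[Theorem~2.1]{HL}. We write $S_n=\sum_kX_{nk}$.
\smallskip

Let $\HH\subset\F$ be a $\sigma$-field and $K$ an $\HH$-measurable Markov kernel into $\RR^d$. Then
$S_n\to K$ \emph{$\HH$-stably} means that $E(1_Ff(S_n))\to E(1_F\int f\,dK)$ for all $F\in\HH$ and
all bounded continuous $f$. For non-random $K$ the convergence is called \emph{$\HH$-mixing}. We call
$\HH$ \emph{admissible} for $\FF$ if, in every dimension, every LR-array with an $\HH$-measurable
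limit $A$ satisfies $S_n\to N(0,A)$ $\HH$-stably. Thus \cite[Theorem~2.1]{HL} says that $\G$ is
admissible. Finally, $N_d$ is a standard normal vector in $\RR^d$, and $\KL$ denotes relative
entropy.
\smallskip

Section~\ref{sec:main} contains the results for general arrays, and Section~\ref{sec:poset} treats
partially ordered time. The propositions behind these results are stated in Section~\ref{sec:cond}
and proved in Section~\ref{sec:proofs}. Section~\ref{sec:appl} gives an application to adaptive
sampling, and an appendix records two standard facts.

\section{\large Main results}\label{sec:main}

For $\xi\in L^2(P)$ put $\Delta_{nk}\xi=E(\xi|\F_{nk})-E(\xi|\F_{n,k-1})$ and
\[
J(\xi)=\lim_{\eps\downarrow0}\,\limsup_{n\to\infty}\,E\sum_{k=1}^{k_n}(\Delta_{nk}\xi)^2\wedge\eps^2 .
\]
This plays the role of the expected quadratic variation of a continuous martingale part. The
\emph{jump condition} for $\HH$ is
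\begin{equation}
J(1_F)=0\quad\text{for every }F\in\HH.\tag{J}\label{J}
\end{equation}

Its quantitative version uses relative increments. For $F\in\F$ let $p_{nk}=P(F|\F_{nk})$ and
$r_{nk}=(p_{nk}-p_{n,k-1})/p_{n,k-1}$, with $0/0=0$, and put
\[
i_n(F,\eps)=\frac12\,E\sum_{k=1}^{k_n}p_{n,k-1}\,r_{nk}^2\,1_{\{|r_{nk}|\le\eps\}} .
\]
For finite measurable partitions $\pi$ of $\Omega$ define
\[
\I(\pi)=\lim_{\eps\downarrow0}\,\limsup_{n\to\infty}\sum_{F\in\pi}i_n(F,\eps),
\qquad \I(\HH)=\sup_{\pi\subset\HH}\I(\pi).
\]
The conditional Shannon entropy of $\pi$ decreases along each row, and $\I(\pi)$ is the part of this
decrease that is due to small steps; see \eqref{eq:entropy}.
\smallskip

The first theorem makes no assumption on $\FF$ or $\HH$.

\begin{Theorem}\label{thm:entropy}
Let $(X_{nk})$ be an LR-array with an $\HH$-measurable limit $A$. Every subsequence of $(S_n)$ has
an $\HH$-stably convergent subsequence, and every limit kernel $K$ satisfies
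\begin{equation}\label{eq:main}
E\,\KL\big(K\,\|\,N(0,A)\big)\le\I(\HH).
\end{equation}
In particular, $\HH$ is admissible if $\I(\HH)=0$.
\end{Theorem}

\begin{Remark}
The bound is sharp. Let $B$ be a $d$-dimensional Brownian motion, and let the random variable
$\vartheta$ be conditionally independent of $B$ given $B_1$, with an arbitrary conditional law. Take
$k_n=n$, $\F_{nk}=\sigma(B_{j/n}:j\le k)$, $X_{nk}=B_{k/n}-B_{(k-1)/n}$ and $\HH=\sigma(\vartheta)$.
Then $K$ is the conditional law of $B_1$ given $\vartheta$, and the left side of \eqref{eq:main} is
the mutual information of $\vartheta$ and $B_1$. By Proposition~\ref{prop:JI}(a) below, $\I(\pi)$ is
at most the mutual information of $\pi$ and $B_1$, which for $\pi\subset\HH$ is no larger. Hence
equality holds in \eqref{eq:main}.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The first assertion follows from Lemmas~\ref{lem:trunc} and~\ref{lem:compact}. Let $K$ be the limit
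along some subsequence. With the functions $f_j$ of Lemma~\ref{lem:DV} put
\[
\Phi_j=\int f_j\,dK-\log\int e^{f_j}\,dN(0,A).
\]
These random variables are bounded and $\HH$-measurable, $\Phi_1=0$, and
$\sup_j\Phi_j=\KL(K\|N(0,A))$. By monotone convergence it suffices to bound $E\max_{j\le m}\Phi_j$
for fixed $m$.

Let $\eta>0$. Choose a compact set of positive semi-definite matrices that contains $A$ outside an
event $F_0\in\HH$ with $P(F_0)\le\eta$. Cover this set by finitely many open balls of radius $\eta$
in the operator norm, with centres in the set. There is a finite partition $\pi\subset\HH$
containing $F_0$ such that on every other cell $F$ the matrix $A$ lies in one ball, with centre
$A_F$, and $\max_{j\le m}\Phi_j=\Phi_{j(F)}$ for one index $j(F)$. For $\Gamma=A_F+\eta I_d$ the
matrix $\Gamma-A$ is positive definite on $F$ and has trace at most $2d\eta$ there.

Apply Proposition~\ref{prop:key} to each of these cells with $f=f_{j(F)}$, add the inequalities and
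pass to the limit along the subsequence. For $0<\eps<1$ this gives
\[
E\max_{j\le m}\Phi_j\le c_m\eta+\frac1{1-\eps}\limsup_{n\to\infty}\sum_{F\in\pi}i_n(F,\eps),
\]
where $c_m$ depends only on $d$ and $f_1,\dots,f_m$. Let $\eps\downarrow0$, use $\I(\pi)\le\I(\HH)$,
and let $\eta\downarrow0$. This proves \eqref{eq:main}. If $\I(\HH)=0$, every limit kernel equals
$N(0,A)$ almost surely, so the whole sequence converges.
\end{proof}

For the trivial $\sigma$-field, Theorem~\ref{thm:entropy} reduces to the classical fact that
\begin{equation}\label{eq:clt}
S_n\to N(0,A)\text{ in distribution for every LR-array with non-random limit }A.
\end{equation}

A converse to the last assertion of the theorem requires that $\FF$ carries enough martingales. On a
product extension of $\Omega$ let $\rho_1,\rho_2,\dots$ be independent symmetric signs, independent
of $\F$. The \emph{prolonged array} $\overline\FF$ is obtained by appending to the $n$-th row the
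$\sigma$-fields
\[
\F_{n,k_n+j}=\F_{nk_n}\vee\sigma(\rho_1,\dots,\rho_j),\qquad1\le j\le2n .
\]
The new steps do not change the conditional probability of any event in $\F$. Hence they change
neither \eqref{J} nor $\I(\HH)$.

\begin{Theorem}\label{thm:char}
For a $\sigma$-field $\HH\subset\F$ the following statements are equivalent, and they imply that
$\HH$ is admissible for $\FF$.
\begin{itemize}
\item[\rm(i)] $\HH$ satisfies \eqref{J}.
\item[\rm(ii)] $\I(\HH)=0$.
\item[\rm(iii)] $\HH$ is admissible for $\overline\FF$.
\item[\rm(iv)] $S_n\to N(0,1)$ $\HH$-mixing for every real LR-array with respect to $\overline\FF$
with limit $1$.
\end{itemize}
If $P(F|\F_{nk_n})\to1_F$ in probability for every $F\in\HH$, they are also equivalent to
\begin{itemize}
\item[\rm(v)] $S_n\to A^{1/2}N_1$ in distribution, with $N_1$ independent of $A$, for every real
LR-array with respect to $\overline\FF$ with an $\HH$-measurable limit $A$.
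\end{itemize}
\end{Theorem}

\begin{proof}
Proposition~\ref{prop:JI}(b) gives (i)$\Leftrightarrow$(ii). By Theorem~\ref{thm:entropy}, (ii)
implies admissibility for both arrays. Clearly (iii) implies (iv) and (v).

Suppose that $J(1_F)>0$ for some $F\in\HH$. Apply Proposition~\ref{prop:bad} to the rows prolonged
by the first $n$ signs, with $\tau_n=k_n$ and $R_{n,k_n+j}=n^{-1/2}\rho_j$. We obtain an LR-array with
limit $1$ such that $\sum_kX_{nk}^2\le3$ and $\limsup_nE(1_FS_n)>0$. By Burkholder's inequality
$\sup_nES_n^4<\infty$, so mixing convergence would force $E(1_FS_n)\to0$. Hence (iv) fails.

Under the additional assumption the events $F_n=\{P(F|\F_{nk_n})>1/2\}$ satisfy $1_{F_n}\to1_F$ in
probability. Append the terms $1_{F_n}n^{-1/2}\rho_j$, $n<j\le2n$, to the array just constructed.
The result is an LR-array with limit $1+1_F$. Its row sums $S_n'$ have bounded fourth moments, and
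\[
E(S_n')^3=ES_n^3+3E(1_{F_n}S_n).
\]
By \eqref{eq:clt} we have $ES_n^3\to0$. Thus $\limsup_nE(S_n')^3>0$, and $S_n'$ cannot converge to a
symmetric law. Hence (v) fails.
\end{proof}

\begin{Remark}\label{rem:pad}
Admissibility for $\FF$ alone can hold for a trivial reason. Let $B$ be a Brownian motion, and let
$G_1,G_2,\dots$ be independent events of probability $1/2$, independent of $B$. Put
$\F_{nk}=\sigma(G_n,\,1_{G_n}B_{j/n}:j\le k)$ for $k\le n$. The $n$-th row of a martingale difference
array vanishes outside $G_n$. Since $P(F\setminus G_n)\to P(F)/2$ for every event $F$, the only
possible limit in \eqref{R} is $A=0$. By \eqref{eq:clt} every $\sigma$-field is admissible for $\FF$,
although $J(B_1)=1/2$.
\end{Remark}

For non-random limits there is an exact criterion without prolongation. Let $\tau_n$ be a stopping
time of the $n$-th row. We say that $\tau=(\tau_n)$ \emph{leaves room} if there is a real LR-array
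$(R_{nk})$ with limit $1$ such that $R_{nk}=0$ on $\{k\le\tau_n\}$. Let $J^\tau$ be defined like $J$,
with the sum restricted to $k\le\tau_n$. It is the functional $J$ of the stopped array
$(\F_{n,k\wedge\tau_n})$.

\begin{Theorem}\label{thm:room}
All LR-arrays with respect to $\FF$ with a non-random limit $A$ satisfy $S_n\to N(0,A)$ $\HH$-mixing
if and only if $J^\tau(1_F)=0$ for every $F\in\HH$ and every $\tau$ that leaves room.
\end{Theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:bad} as in the preceding proof. For sufficiency, the
Cram\'er--Wold device under the measures $P(\cdot|F)$ reduces the problem to $d=1$. The case $A=0$
follows from \eqref{eq:clt}, so we may take $A=1$. By Lemma~\ref{lem:trunc} we may assume that
$|X_{nk}|\le\delta_n\to0$.

For $0<t<1$ let $\tau_n$ be the first $k$ with $\sum_{j\le k}X_{nj}^2>t$, or $k_n$ if there is none.
The terms with $k>\tau_n$ form an LR-array with limit $1-t$. Therefore $\tau$ leaves room, and the sum
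of these terms converges in distribution to $N(0,1-t)$. By Theorem~\ref{thm:char} for the stopped
array, $\sum_{k\le\tau_n}X_{nk}\to N(0,t)$ $\HH$-mixing. Test against bounded Lipschitz functions and
let $t\uparrow1$.
\end{proof}

\section{\large Martingales with partially ordered time}\label{sec:poset}

Often all rows are cut from one family of $\sigma$-fields. Let $T$ be a countable partially ordered
set and $(\F_t)_{t\in T}$ a filtration, so that $\F_s\subset\F_t$ for $s\le t$. A \emph{stopping
point} is a map $\gamma:\Omega\to T$ with $\{\gamma=t\}\in\F_t$ for all $t$. The $\sigma$-field
$\F_\gamma$ consists of the events $F$ with $F\cap\{\gamma=t\}\in\F_t$ for all $t$. It follows that
\begin{equation}\label{eq:local}
E(\xi|\F_\gamma)=E(\xi|\F_t)\quad\text{almost surely on }\{\gamma=t\}.
\end{equation}
A \emph{path} is a finite nondecreasing sequence of stopping points; compare Walsh \cite{Walsh}. A
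sequence of paths $\gamma_{n0}\le\dots\le\gamma_{nk_n}$ defines the array
$\F_{nk}=\F_{\gamma_{nk}}$. No relation between different paths is assumed.
\smallskip

Let $\WW$ be the disjoint union of chains with $1,2,3,\dots$ elements, in which elements of different
chains are incomparable. We say that $T$ \emph{contains} an ordered set if some subset of $T$ is
order isomorphic to it.

\begin{Theorem}\label{thm:poset}
For a countable partially ordered set $T$ the following are equivalent.
\begin{itemize}
\item[\rm(i)] $T$ contains neither $\QQ$ nor $\WW$.
\item[\rm(ii)] For every probability space, every filtration indexed by $T$ and every sequence of
paths, the full $\sigma$-field $\F$ satisfies \eqref{J} and is therefore admissible.
\item[\rm(iii)] For every probability space, every filtration indexed by $T$ and every sequence of
non-random paths, $\F$ is admissible.
\end{itemize}
\end{Theorem}

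\begin{proof}
Clearly (ii) implies (iii). If (i) fails, there are a subset $T_0\subset T$, a nondecreasing map
$s:T_0\to[0,1]$ and chains $t_{n0}<\dots<t_{nn}$ in $T_0$ with $s(t_{nk})=k/n$. Extend $s$ to $T$ by
$s(t)=\sup\{s(t'):t'\in T_0,\ t'\le t\}$, where $\sup\emptyset=0$. Put $\F_t=\sigma(B_v:v\le s(t))$
for a Brownian motion $B$. The increments $B_{k/n}-B_{(k-1)/n}$ show that (iii) fails.

It remains to prove that (i) implies (ii). Suppose that $J(\xi)>0$ for some $\xi\in L^2(P)$. For
$D\subset T$ put
\[
\mu(D)=\lim_{\eps\downarrow0}\,\limsup_{n\to\infty}\,
E\sum_{k=1}^{k_n}\big((\Delta_{nk}\xi)^2\wedge\eps^2\big)1_{\{\gamma_{nk}\in D\}} .
\]
The set function $\mu$ is monotone and finitely subadditive, and $\mu(T)>0$. Call $D$ \emph{null} if
$\mu(D)=0$, and \emph{convex} if $x\le y\le z$ and $x,z\in D$ imply $y\in D$. We write
$D_{\ge t}=\{x\in D:x\ge t\}$, and similarly $D_{\le t}$, $D_{>t}$ and $D_{<t}$. The set $\Inc(C)$ of
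points incomparable with every element of $C$ is always convex.
\smallskip

\textit{Step 1.} We establish two properties of $\mu$.
\begin{itemize}
\item[(a)] If $D$ contains no chain with $m$ elements for some $m$, then $D$ is null.
\item[(b)] Let $G$ be non-empty and convex. If $G$ is directed upwards, then
$\inf_{t\in G}\mu(G_{\ge t})=0$. If $G$ is directed downwards, then $\inf_{t\in G}\mu(G_{\le t})=0$.
\end{itemize}
By \eqref{eq:local}, $\Delta_{nk}\xi=0$ on $\{\gamma_{nk}=\gamma_{n,k-1}\}$. In case (a) the sum
defining $\mu(D)$ is therefore at most $m\eps^2$.

For (b), let $D$ be convex, and let $\A$ and $\B$ be $\sigma$-fields with $\A\subset\F_x\subset\B$ for
all $x\in D$. Put $\zeta=E(\xi|\B)-E(\xi|\A)$. By \eqref{eq:local} we have
$\Delta_{nk}\xi=\Delta_{nk}\zeta$ whenever $\gamma_{n,k-1}$ and $\gamma_{nk}$ both lie in $D$. A path
enters $D$ at most once, and that step contributes at most $\eps^2$. Hence
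\[
\mu(D)\le E\big(E(\xi|\B)-E(\xi|\A)\big)^2 .
\]
If $G$ is directed upwards, take $D=G_{\ge t}$, $\A=\F_t$ and $\B=\bigvee_{x\in G}\F_x$. By martingale
convergence the bound tends to zero along a nondecreasing cofinal sequence in $G$. If $G$ is directed
downwards, take $D=G_{\le t}$, $\A=\bigcap_{x\in G}\F_x$ and $\B=\F_t$, and use reversed martingale
convergence.
\smallskip

\textit{Step 2.} Suppose that for every convex non-null $D$ and every $m$ there is a chain
$C\subset D$ with $m$ elements such that $D\cap\Inc(C)$ is not null. Start with $D=T$ and $m=1$,
replace $D$ by $D\cap\Inc(C)$, increase $m$ by one, and repeat. The chosen chains form a copy of
$\WW$. Under (i) there are therefore a convex non-null set $D^*$ and an $m$ such that
\begin{equation}\label{eq:inc}
D^*\cap\Inc(C)\text{ is null for every chain $C\subset D^*$ with $m$ elements.}
\end{equation}

\textit{Step 3.} We claim that every convex non-null $D\subset D^*$ contains a point $t$ for which
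neither $D_{\le t}$ nor $D_{\ge t}$ is null. Otherwise $D$ is the union of the convex sets
\[
D'=\{t\in D:D_{\le t}\text{ is null}\},\qquad D''=\{t\in D:D_{\ge t}\text{ is null}\}.
\]
Properties (a), (b) and \eqref{eq:inc} are invariant under reversal of the order, so we may assume
that $D'$ is not null. Let $G$ be the set of least elements of $m$-element chains in $D'$. A point of
$D'$ below a point of $G$ belongs to $G$, so $G$ is convex. By (a) the set $D'\setminus G$ is null.
Hence $G$ is not null.

Let $t\in G$, and let $C=\{t=t_1<\dots<t_m\}\subset D'$. Then
\[
G\setminus G_{\ge t}\subset D_{\le t_m}\cup\big(D^*\cap\Inc(C)\big),
\]
so $G\setminus G_{\ge t}$ is null. Consequently $G_{\ge t}\cap G_{\ge t'}\ne\emptyset$ for all
$t,t'\in G$, which means that $G$ is directed upwards. Moreover $\mu(G)\le\mu(G_{\ge t})$ for all
$t\in G$. Now (b) gives $\mu(G)=0$, a contradiction.
\smallskip

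\textit{Step 4.} Single points are null by (a). Thus Step~3 splits $D^*$ at a point $t$ into convex
non-null parts $D^*_{<t}$ and $D^*_{>t}$. Split each of these in the same way, and continue. The
splitting points are ordered like the dyadic rationals in $(0,1)$. So $T$ contains $\QQ$, contrary
to~(i).
\end{proof}

A linearly ordered set never contains $\WW$. The theorem therefore covers $\NN$, $\ZZ$ and $\ZZ^m$
with the lexicographic order. The negative integers give the following result.

\begin{Corollary}[Reversed martingale differences]
Let $(X_k)_{k\ge1}$ be a reversed martingale difference sequence in $\RR^d$ with respect to
$\R_1\supset\R_2\supset\cdots$, and let $K_n$ be non-random $d\times d$-matrices. If
$X_{nk}=K_nX_{n+1-k}$, $1\le k\le n$, is an LR-array with limit $A$ with respect to
$\F_{nk}=\R_{n+1-k}$, then
\[
K_n\sum_{k=1}^nX_k\to N(0,A)\quad\F\text{-stably}.
\]
\end{Corollary}

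The hypotheses of \cite[Corollary~3.4]{HL} imply these, by \cite[Proposition~4.4]{HL}. The stability
obtained there is with respect to the tail $\sigma$-field $\bigcap_k\R_k$.

\section{\large Sufficient and necessary conditions}\label{sec:cond}

The conditions on $\HH$ are related as follows.

\begin{Tableau}
Implications between the conditions
\begin{center}\rm
\begin{tabular}{ccccc}
$\HH\subset\G$ & $\Rightarrow$ & \eqref{J} & $\Leftrightarrow$ & $\I(\HH)=0$\\[6pt]
 & & $\Updownarrow$ & & $\Downarrow$\\[6pt]
 & & admissible for $\overline\FF$ & & admissible for $\FF$
\end{tabular}
\end{center}
\end{Tableau}

Neither one-sided arrow can be reversed; see Examples~\ref{ex} and Remark~\ref{rem:pad}. We now state
the results on which the table rests. The first reduces \eqref{J} to a generator.

\begin{Proposition}\label{prop:semi}
$J^{1/2}$ is a seminorm on $L^2(P)$, and $J(\xi)\le E\xi^2$. If $J(1_F)=0$ for all $F$ in an
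intersection-stable generator of $\HH$, then $J$ vanishes on $L^2(\HH)$. Moreover,
\begin{equation}\label{eq:Jalt}
J(\xi)=\lim_{\eps\downarrow0}\,\limsup_{n\to\infty}\,
E\sum_k(\Delta_{nk}\xi)^21_{\{|\Delta_{nk}\xi|\le\eps\}} .
\end{equation}
\end{Proposition}

Write $H(\pi|\A)=-E\sum_{F\in\pi}P(F|\A)\log P(F|\A)$ for the conditional entropy, and put
$i(F)=\lim_{\eps\downarrow0}\limsup_ni_n(F,\eps)$.

\begin{Proposition}\label{prop:JI}
{\rm(a)} $\I(\pi)\le\limsup_n\big(H(\pi|\F_{n0})-H(\pi|\F_{nk_n})\big)$ for every finite
partition~$\pi$.

{\rm(b)} $\frac12J(1_F)\le i(F)\le(8J(1_F))^{1/2}$ for every $F\in\F$. Consequently \eqref{J} is
equivalent to $\I(\HH)=0$.
\end{Proposition}

The next lemma is the usual truncation, as in \cite[Proposition~4.6]{HL}.

\begin{Lemma}\label{lem:trunc}
For every LR-array $(X_{nk})$ there is an LR-array $(X'_{nk})$ with the same limit such that
$\|X'_{nk}\|\le\delta_n$ for constants $1\ge\delta_n\to0$, and $\sum_k\|X_{nk}-X'_{nk}\|\to0$ in
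probability. If $X_{nk}$ vanishes on an event in $\F_{n,k-1}$, so does $X'_{nk}$. The sequence $(S_n)$
is tight.
\end{Lemma}

The following estimate is the core of Theorem~\ref{thm:entropy}.

\begin{Proposition}\label{prop:key}
For every $f\in C_c^\infty(\RR^d)$ there is a constant $c$ with the following property. Let
$(X_{nk})$ be an LR-array with limit $A$, let $F\in\F$, and let $\Gamma$ be a non-random positive
definite matrix such that $\Gamma-A$ is positive definite on $F$. Then for $0<\eps<1$, as
$n\to\infty$,
\[
E\Big(1_F\Big[f(S_n)-\log\int e^f\,dN(0,A)\Big]\Big)
\le c\,E\big(1_F\tr(\Gamma-A)\big)+\frac{i_n(F,\eps)}{1-\eps}+o(1).
\]
\end{Proposition}

In the other direction, small increments of conditional probabilities can be assembled into a
counterexample.

\begin{Proposition}\label{prop:bad}
If $\tau$ leaves room and $J^\tau(1_F)>0$, then there is a real LR-array with limit $1$ such that
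$\sum_kX_{nk}^2\le3$ and $\limsup_nE(1_FS_n)>0$.
\end{Proposition}

The last proposition locates the $\sigma$-field $\G$ of \eqref{eq:G} and shows that in general there
is no best replacement for it.

\begin{Proposition}\label{prop:max}
{\rm(a)} If $\HH$ satisfies \eqref{J}, so does $\HH\vee\G$. In particular, $\G$ does.

{\rm(b)} Every $\sigma$-field satisfying \eqref{J} is contained in a maximal one.

{\rm(c)} For a suitable $\FF$ there are two $\sigma$-fields satisfying \eqref{J} that are not
contained in a common admissible $\sigma$-field.
\end{Proposition}

\section{\large Proofs of the results of Section~\ref{sec:cond}}\label{sec:proofs}

Within one row we often drop the index $n$, and we write $E_k=E(\cdot|\F_{nk})$.

\begin{proof}[Proof of Proposition~\ref{prop:semi}]
The triangle inequality follows from $|a+b|\wedge\eps\le|a|\wedge\eps+|b|\wedge\eps$ and Minkowski's
inequality, and homogeneity follows by rescaling $\eps$. Orthogonality of martingale differences
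gives $J(\xi)\le E\xi^2$. So $\{J=0\}$ is a closed subspace containing the constants, and Dynkin's
lemma gives the second assertion. Formula \eqref{eq:Jalt} follows from
\[
x^21_{\{|x|\le\eps\}}\le x^2\wedge\eps^2\le x^21_{\{|x|\le\sqrt\eps\}}+\eps x^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:JI}]
Fix $F$ and put $\Delta_k=p_k-p_{k-1}$. Let $g$ be continuous and convex on $[0,1]$ and
differentiable on $(0,1]$, with $xg'(x)$ bounded. Put
\[
b_k(g)=g(p_k)-g(p_{k-1})-g'(p_{k-1})\Delta_k\ge0,
\]
and $b_k(g)=0$ on $\{p_{k-1}=0\}$, where $p_k=0$ almost surely. The term $g'(p_{k-1})\Delta_k$ is
integrable with mean zero, so
\begin{equation}\label{eq:bregman}
E\sum_kb_k(g)=Eg(p_{k_n})-Eg(p_0)\le\max g-\min g .
\end{equation}
For $g(x)=x\log x$ we have $b_k(g)=p_{k-1}\varphi(r_k)$, where $\varphi(r)=(1+r)\log(1+r)-r$ for
$r\ge-1$. Thus
\begin{equation}\label{eq:entropy}
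E\sum_kp_{k-1}\varphi(r_k)=E(p_{k_n}\log p_{k_n})-E(p_0\log p_0)\le1/e .
\end{equation}
Since $\varphi''(r)=1/(1+r)$, we have $\varphi(r)\ge r^2/(2+2\eps)$ for $|r|\le\eps<1$. Summing the
identity in \eqref{eq:entropy} over $F\in\pi$ proves (a).

For (b) let $0<\delta,\eps<1$. Consider first the steps with $|\Delta_k|\le\eps\delta$. If
$p_{k-1}>\delta$, then $|r_k|\le\eps$ and $\Delta_k^2\le p_{k-1}r_k^2$. If $p_{k-1}\le\delta$, then
$\Delta_k^2=b_k(g)$ for $g(x)=((2\delta-x)^+)^2$. By \eqref{eq:Jalt} and \eqref{eq:bregman},
$J(1_F)\le2i(F)+4\delta^2$. Letting $\delta\downarrow0$ gives the lower bound.

Next consider the steps with $|r_k|\le\eps$. If $p_{k-1}>\delta$, then
$p_{k-1}r_k^2\le(\Delta_k^2\wedge\eps^2)/\delta$. If $p_{k-1}\le\delta$, then
\[
p_{k-1}r_k^2\le4p_{k-1}\varphi(r_k)=4b_k(g)\quad\text{for }
g(x)=\Big(x\log\frac x{2\delta}-x+2\delta\Big)1_{\{x\le2\delta\}} .
\]
As $0\le g\le2\delta$, we get $i(F)\le J(1_F)/(2\delta)+4\delta$. Optimizing over $\delta$ gives the
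upper bound. The last assertion follows from $i(F)\le\I(\{F,F^c\})$ and
$\I(\pi)\le\sum_{F\in\pi}i(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
For $a>0$ let $X_{nk}(a)=X_{nk}1_{\{\|X_{nk}\|\le a\}}-E_{k-1}(X_{nk}1_{\{\|X_{nk}\|\le a\}})$. Because
$E_{k-1}X_{nk}=0$,
\[
W_n(a):=\sum_k\|X_{nk}-X_{nk}(a)\|\le\sum_k\|X_{nk}\|1_{\{\|X_{nk}\|>a\}}
+\sum_kE_{k-1}\big(\|X_{nk}\|1_{\{\|X_{nk}\|>a\}}\big).
\]
The last sum tends to zero in probability by \eqref{L}, and then so does the preceding one, by
Lenglart's inequality. Choose $1/2\ge a_n\to0$ so slowly that $W_n=W_n(a_n)\to0$ in probability. Put
$X'_{nk}=X_{nk}(a_n)$ and $\delta_n=2a_n$. The sums in \eqref{R} for the two arrays differ in norm by
at most $2W_n(\sum_k\|X_{nk}\|^2)^{1/2}+W_n^2$, which tends to zero in probability. So $(X'_{nk})$ has
the stated properties.

Stop the new array when its sum of squared norms first exceeds $L$. Chebyshev's inequality gives
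\[
P\Big(\Big\|\sum_kX'_{nk}\Big\|>x\Big)\le P\Big(\sum_k\|X'_{nk}\|^2>L\Big)+\frac{L+1}{x^2},
\]
and tightness follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By Lemma~\ref{lem:trunc} we may assume that $\|X_{nk}\|\le\delta_n\to0$. The constants $c$ and those
implied by $O(\cdot)$ depend only on $f$ and $d$. Matrices are compared in the positive semi-definite
order.
\smallskip

\textit{Step 1.} For $C\ge0$ put $u(x,C)=E\exp f(x+C^{1/2}N_d)$. Then $|\log u|\le\sup|f|$, and the
derivatives of $u$ in $x$ up to order three are bounded uniformly in $C$. For $0\le C'\le C$ we have
$u(x,C)=Eu(x+(C-C')^{1/2}N_d,C')$. Taylor's formula yields
\begin{equation}\label{eq:lip}
|\log u(x,C)-\log u(x,C')|+\|\nabla u(x,C)-\nabla u(x,C')\|\le c\tr(C-C').
\end{equation}
If $C=C'+yy^\top$, then $u(x,C)=Eu(x+N_1y,C')$. The Taylor expansions at $x$ of this expression and of
$u(x+y,C')$ have the same second-order term. Together with \eqref{eq:lip} this gives
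\begin{equation}\label{eq:step}
u(x+y,C-yy^\top)=u(x,C)+\langle\nabla u(x,C),y\rangle+O(\|y\|^3).
\end{equation}

\textit{Step 2.} Put $M_k=\sum_{j\le k}X_{nj}$ and $C_k=\Gamma-\sum_{j\le k}X_{nj}X_{nj}^\top$. Let
$\nu$ be the first $k\ge0$ for which the smallest eigenvalue of $C_k$ is less than $\delta_n^2$, or
$k_n$ if there is none. Then $C_k\ge0$ for $k\le\nu$, and therefore
$\sum_{k\le\nu}\|X_{nk}\|^2\le\tr\Gamma$. Since $C_k\ge C_{k_n}$ and $C_{k_n}\to\Gamma-A$ in
probability, we have $P(F\cap\{\nu<k_n\})\to0$. Define
\[
Y_k=\big\langle\nabla\log u(M_{k-1},C_{k-1}),X_{nk}\big\rangle\ \text{ for }k\le\nu,
\qquad Y_k=0\ \text{ for }k>\nu .
\]
These are martingale differences with $|Y_k|\le c\|X_{nk}\|$. Divide \eqref{eq:step} by $u(x,C)$, take
logarithms and sum over the steps. For large $n$ we obtain
\[
\log u(M_\nu,C_\nu)=\log u(0,\Gamma)+\sum_k\big(Y_k-\tfrac12Y_k^2\big)+O(\delta_n\tr\Gamma).
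\]
On $F\cap\{\nu=k_n\}$, inequality \eqref{eq:lip} gives
\begin{align*}
f(S_n)=\log u(M_\nu,0)&\le\log u(M_\nu,C_\nu)+c\tr C_\nu,\\
\log u(0,\Gamma)&\le\log u(0,A)+c\tr(\Gamma-A).
\end{align*}
The functions $f$ and $\log u$ are bounded, $0\le\tr C_\nu\le\tr\Gamma$, and
$\tr C_\nu\to\tr(\Gamma-A)$ in probability on $F$. Hence
\begin{equation}\label{eq:reduce}
E\big(1_F[f(S_n)-\log u(0,A)]\big)\le2c\,E\big(1_F\tr(\Gamma-A)\big)+Q_n+o(1),
\end{equation}
where $Q_n=E\big(1_F\sum_k(Y_k-\frac12Y_k^2)\big)$.
\smallskip

\textit{Step 3.} In the $k$-th term of $Q_n$ we may replace $1_F$ by $p_k=p_{k-1}(1+r_k)$. Since
$E(p_{k-1}Y_k)=0$,
\[
Q_n=E\sum_kp_{k-1}\Big[r_kY_k-\tfrac12(1+r_k)Y_k^2\Big].
\]
If $|r_k|\le\eps$, maximizing over $Y_k$ shows that the bracket is at most $r_k^2/(2(1-\eps))$.

If $|r_k|>\eps$, the bracket is at most $c\delta_n|r_k|$, because $1+r_k\ge0$. The function $\varphi$
is convex and nonnegative and vanishes only at $0$. So there is a constant $c_\eps$ with
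$|r|\le c_\eps\varphi(r)$ for all $r\ge-1$ with $|r|>\eps$. By \eqref{eq:entropy},
\[
Q_n\le\frac{i_n(F,\eps)}{1-\eps}+c\,c_\eps\delta_n .
\]
Inserting this into \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Let $(R_{nk})$ be as in the definition of leaving room. Apply Lemma~\ref{lem:trunc}, and then stop
when the sum of squares first exceeds $2$. We may thus assume that $|R_{nk}|\le\delta_n\to0$ and
$\sum_kR_{nk}^2\le3$.

Put $a=J^\tau(1_F)$ and $\Delta_k=(p_k-p_{k-1})1_{\{k\le\tau_n\}}$. A diagonal argument provides
$1/2\ge\eps_n\to0$ with $\limsup_nE\sum_k\Delta_k^2\wedge\eps_n^2\ge a$. Let
\[
\psi(x)=(-\eps_n)\vee(x\wedge\eps_n),\qquad Y_k=\psi(\Delta_k)-E_{k-1}\psi(\Delta_k).
\]
Then $|Y_k|\le2\eps_n$, $Y_k=0$ for $k>\tau_n$, and $E\sum_kY_k^2\le1$. Put $L=2/a$, and let $\nu$ be
the first $k$ with $\sum_{j\le k}Y_j^2>L$, or $k_n$ if there is none. By Markov's inequality,
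\[
E\sum_{k>\nu}\Delta_k^2=E(p_{\tau_n}-p_{\nu\wedge\tau_n})^2\le P(\nu<k_n)\le a/2 .
\]
Since $x\psi(x)\ge x^2\wedge\eps_n^2$, it follows that
\begin{equation}\label{eq:corr}
E\Big(1_F\sum_{k\le\nu}Y_k\Big)=E\sum_{k\le\nu}\Delta_k\psi(\Delta_k)
\ge E\sum_k\Delta_k^2\wedge\eps_n^2-\frac a2 .
\end{equation}

The variable $V=\sum_{k\le\nu}Y_k^2$ is at most $L+1$ and is $\F_{n\tau_n}$-measurable. Hence
\[
X^\pm_{nk}=(L+1)^{-1/2}\Big(Y_k1_{\{k\le\nu\}}\pm(L+1-V)^{1/2}R_{nk}\Big)
\]
are two martingale difference arrays whose terms tend to zero uniformly. For each of them the sum of
squares is a convex combination of $1$ and $\sum_kR_{nk}^2$. So it is at most $3$ and tends to $1$ in
probability. The average of the two row sums is $(L+1)^{-1/2}\sum_{k\le\nu}Y_k$. By \eqref{eq:corr},
at least one of the two arrays satisfies $\limsup_nE(1_FS_n)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
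(a) Let $F\in\HH$ and $G\in\G_m$. For $n\ge m$ and $k>k_m$ we have
$\Delta_{nk}1_{F\cap G}=1_G\Delta_{nk}1_F$, and the first $k_m$ steps contribute at most $k_m\eps^2$.
Thus $J(1_{F\cap G})\le J(1_F)=0$. The $\G_m$ increase, so these events form an intersection-stable
generator of $\HH\vee\G$. Now apply Proposition~\ref{prop:semi}.

(b) The union of a chain of $\sigma$-fields is intersection-stable, so Proposition~\ref{prop:semi}
and Zorn's lemma apply.

(c) Let $\F_{nk}=\sigma(B_{j/n}:j\le k)$ for $k\le n$ and $\F_{n,n+1}=\F$, where $B$ is a Brownian
motion. Let $\rho$ be a symmetric sign independent of $B$. Each of $\sigma(\rho)$ and
$\sigma(\rho\operatorname{sign}B_1)$ is independent of $B$. The conditional probabilities of their
events move only in the last step, so both satisfy \eqref{J}. A $\sigma$-field containing both
contains $\{B_1>0\}$, and the increments of $B$ show that it is not admissible.
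\end{proof}

\section{\large Application: Adaptive sampling from dependent sources}\label{sec:appl}

Let $M$ be a finite or countable set of sources. Source $j$ delivers observations
$Z_{j1},Z_{j2},\dots$, and the joint law of all observations is arbitrary. A $\sigma$-field $\A$
holds the initial information and any randomization. For finitely supported $t\in\NN_0^M$, ordered
componentwise, put
\[
\F_t=\A\vee\sigma(Z_{ji}:j\in M,\ i\le t_j).
\]
The $n$-th \emph{policy} starts at $\gamma_{n0}=0$. At step $k$ it selects a source in an
$\F_{\gamma_{n,k-1}}$-measurable way and raises that coordinate by one, which defines $\gamma_{nk}$.
By induction the $\gamma_{nk}$ are stopping points. This is Mandelbaum's description \cite{Mandelbaum}
of a multi-armed bandit. The policies may depend on $n$ in any way, so the rows
$\F_{nk}=\F_{\gamma_{nk}}$ are usually not nested.

\begin{Theorem}\label{thm:bandit}
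Assume one of the following conditions.
\begin{itemize}
\item[\rm(a)] $M$ is finite.
\item[\rm(b)] $M=\NN$, and the policies visit only points with $t_1\ge t_2\ge\cdots$.
\item[\rm(c)] The sequences $(Z_{ji})_{i\ge1}$, $j\in M$, are conditionally independent given $\A$.
\end{itemize}
Then every LR-array with respect to $(\F_{\gamma_{nk}})$, with an arbitrary random limit $A$,
satisfies $S_n\to N(0,A)$ $\F$-stably.
\end{Theorem}

Case (b) describes a random field on $\NN^2$ in which a site is observed only after all smaller
sites. It includes the row-by-row scanning of rectangles $\{1,\dots,a_n\}\times\{1,\dots,b_n\}$ of
arbitrary shapes.

\begin{proof}
In case (a) take $T=\NN_0^M$. In case (b) let $T$ consist of the nonincreasing finitely supported
sequences. In both cases every infinite sequence $t^{(1)},t^{(2)},\dots$ in $T$ has indices $i<j$
with $t^{(i)}\le t^{(j)}$. In case (a) this is Dickson's lemma. In case (b) read the positive entries
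of each $t^{(i)}$ as a word. Higman's lemma \cite{Higman} gives $i<j$ such that $t^{(i)}$ is dominated
termwise by a subsequence of $t^{(j)}$, and then $t^{(i)}\le t^{(j)}$ because $t^{(j)}$ is
nonincreasing.

Thus $T$ has no infinite strictly decreasing sequence and no infinite antichain. It contains neither
$\QQ$ nor $\WW$, and Theorem~\ref{thm:poset} applies.

In case (c) let $\xi=\eta\prod_{j\in M_0}\eta_j$. Here $M_0$ is finite, $\eta$ is bounded and
$\A$-measurable, and $\eta_j$ is a bounded measurable function of $Z_{j1},\dots,Z_{jb}$. By
conditional independence,
\[
E(\xi|\F_t)=\eta\prod_{j\in M_0}E\big(\eta_j\,|\,\A\vee\sigma(Z_{ji}:i\le t_j\wedge b)\big).
\]
By \eqref{eq:local}, at most $b|M_0|$ of the increments $\Delta_{nk}\xi$ in a row are non-zero. Hence
$J(\xi)=0$. Such variables span a dense subspace of $L^2(\bigvee_t\F_t)$, and $J(\xi)$ does not change
when $\xi$ is replaced by $E(\xi|\bigvee_t\F_t)$. By Proposition~\ref{prop:semi}, $\F$ satisfies
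\eqref{J}, and Theorem~\ref{thm:char} applies.
\end{proof}

\begin{Examples}\label{ex}
1. Suppose that the $n$-th policy begins with $\ell_n$ observations from source $1$, where
$\ell_n\to\infty$. This happens when growing squares are scanned row by row. Then
$\G\subset\A\vee\sigma(Z_{1i}:i\ge1)$. The theorem for $\G$ gives no stability with respect to the
other sources and does not allow $A$ to depend on them. Theorem~\ref{thm:bandit} does both.

2. For $M=\NN$ some restriction is needed. Let $\A$ be trivial, let $Z_{ji}=B_{i/j}$ for a Brownian
motion $B$, and let the $n$-th policy take $n$ observations from source $n$. This is the example from
the introduction, for which $\F$ is not admissible.
\end{Examples}

\appendix
\section*{\large Appendix}
\setcounter{section}{1}\setcounter{Theorem}{0}

The proof of Theorem~\ref{thm:entropy} uses two standard facts. For the first, see
\cite[Chapter~3]{HLbook}.

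\begin{Lemma}\label{lem:compact}
For every $\sigma$-field $\HH\subset\F$, a tight sequence of random vectors in $\RR^d$ has a
subsequence that converges $\HH$-stably to an $\HH$-measurable Markov kernel.
\end{Lemma}

\begin{Lemma}\label{lem:DV}
There are $f_1=0,f_2,f_3,\ldots\in C_c^\infty(\RR^d)$ such that for all probability measures
$\alpha,\beta$ on $\RR^d$
\[
\KL(\alpha\|\beta)=\sup_j\Big(\int f_j\,d\alpha-\log\int e^{f_j}\,d\beta\Big).
\]
\end{Lemma}

\begin{proof}
With the supremum taken over all bounded continuous functions, this is the Donsker--Varadhan formula
\cite[Lemma~1.4.3]{DE}. Choose $(f_j)$ dense in $C_c(\RR^d)$ for the supremum norm. Every bounded
continuous function is the pointwise limit of a uniformly bounded sequence taken from the $f_j$, and
dominated convergence applies.
\end{proof}

\end{document}
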